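# Recovering Both Classes from Linear Classifiers Under Infinite Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear classifier is trained with an exponential weight function and the majority sample becomes infinite, its coefficient vector converges to a limit $\beta_*(\lambda)$ that depends on the exponent $\lambda$. We ask how much of the data can be read from the curve $\lambda\mapsto\beta_*(\lambda)$. The answer depends on the parity of the number $d$ of features. Suppose the moment generating function of the majority class has an open domain. If $d$ is odd then, for almost every minority sample of more than $2d$ points, the curve determines each minority observation and the entire majority distribution, up to a common translation and convolution power. In every even dimension this fails on an open set of samples, even for a Gaussian majority class. Identifiability is restored if the majority mean lies outside the convex hull of the minority sample, or if the majority class is known to be a finite Gaussian mixture. We also show that a finite training set is generically determined, up to translation, by as many fitted coefficient vectors as it has observations.

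## 1 Introduction

In imbalanced classification, the rare observations are often the confidential ones, such as records of illness or default. A fitted linear classifier appears to be a coarse summary of these records. Owen [12] showed that, as the majority sample grows, the slope of a logistic regression comes to depend on the minority class only through its mean. Goldman and Zhang [8] develop inference in this limit, and Sei [13] studies imbalanced limits for other link functions.

Glasserman and Li [7] extended Owen's theorem to the weighted losses of Eguchi and Copas [5]. Their limits form a family $\beta_*(\lambda)$, $0\le\lambda<1$, in which $\lambda=0$ is the logistic limit, and they propose varying $\lambda$ to trade specificity against sensitivity. They note that for $\lambda>0$ the limit involves the whole minority sample. We take up the inverse question: what does the path $\lambda\mapsto\beta_*(\lambda)$ determine?

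One would expect it to determine rather little. The path constrains the cumulant generating function of the majority class only along a curve in $\mathbb R^d$. Since the majority distribution is an infinite-dimensional unknown, it seems able to absorb any change in the minority sample.

We show that in odd dimensions the path nevertheless determines both classes, apart from two symmetries of the defining equation. The proof continues the path beyond $\lambda=1$. When $d$ is odd, an orientation argument forces the continued path to the boundary of the convex hull of the minority sample, where the observations drop out at distinct exponential rates. When $d$ is even, the continued path can close into a loop. We use such loops to construct different majority distributions with identical paths, so the restriction to odd dimensions cannot be removed.

We then count the classifiers needed. If the majority distribution is known, $n+1$ points of the path generically determine $n$ minority observations. If both classes are finite and unknown, $n+N$ fitted coefficient vectors generically determine all $n+N$ observations up to translation. Both counts are within one of the minimum.

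The closest results we know for convex models assume much more side information. Balle, Cherubin, and Hayes [2] recover one record from a generalized linear model when all other records are known. Kasiviswanathan, Rudelson, and Smith [11] recover one sensitive attribute from many regression fits when the other attributes are known. For neural networks, Haim et al. [10] reconstruct training points from optimality conditions, and Shen et al. [14] study when those conditions identify the data. We assume that coefficients are observed exactly, whereas [11] allows noise.

Several of our tools are borrowed. Fefferman [6] used analytic continuation to identify a model from its output. Our curve-following argument is that of homotopy methods, as in Chow, Mallet-Paret, and Yorke [4]. The passage from a whole path to finitely many generic measurements follows the principle in Sontag [15]. Moving between generic points by an automorphism of $\mathbb C$ is a standard device of algebraic geometry.

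Section 2 defines the path, and Section 3 continues it. Section 4 states the main results. Section 5 treats finitely many classifiers and the Gaussian case. All proofs are collected in the appendices.

## 2 The Coefficient Path

### 2.1 Exponential Weight Functions

Let $F_0$ be the majority distribution on $\mathbb R^d$, with moment generating function $M_0$ and cumulant generating function $\psi_0=\log M_0$.

**Condition 1 (Regular majority class).** $F_0$ is not supported on a hyperplane, and $D=\{\eta:M_0(\eta)<\infty\}$ is open.

This allows bounded support, Gaussian tails, and exponential tails such as those of the gamma family. Let $\mu_0$ be the mean of $F_0$, and let $K$ be the interior of the convex hull of its support. Under Condition 1, $\psi_0$ is analytic on $D$ with positive definite Hessian, and $\nabla\psi_0:D\to K$ is a diffeomorphism (Brown [3], Chapters 2–3). We write $h$ for its inverse.

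**Condition 2 (Surrounding).** The minority sample $x=(x_1,\dots,x_n)$, $n\ge2$, lies in $K^n$.

In Owen's terminology, $F_0$ surrounds each $x_i$. For any finite sample $x$, we write $F_x$ for its empirical distribution and $\psi_x$ for the cumulant generating function of $F_x$.

Given a majority sample $X=(X_1,\dots,X_N)$ and $\lambda\in(0,1)$, the exponential loss of [7] is
$$(1-\lambda)\sum_{i=1}^n e^{-\lambda(\alpha+\beta^\top x_i)}+\lambda\sum_{j=1}^N e^{(1-\lambda)(\alpha+\beta^\top X_j)}.$$
Eliminating $\alpha$ shows that the fitted coefficient vector $\beta_N(\lambda)$ minimizes $\lambda\psi_X((1-\lambda)\beta)+(1-\lambda)\psi_x(-\lambda\beta)$. If the $X_j$ are independent draws from $F_0$, convexity and the strong law give $\beta_N(\lambda)\to\beta_*(\lambda)$ a.s., where $\beta_*(\lambda)$ solves
$$\nabla\psi_0((1-\lambda)\beta)=\nabla\psi_x(-\lambda\beta).\tag{1}$$
Glasserman and Li prove, under their own tail condition, that the same limit holds for a broad class of weight functions with left-tail exponent $\lambda$. We call $\lambda\mapsto\beta_*(\lambda)$ the *path* of $(F_0,x)$. Taking $F_0=F_X$ gives $\beta_N(\lambda)$ itself, so our results also apply at finite $N$.

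With $t=\lambda/(1-\lambda)$ and $\eta=(1-\lambda)\beta$, equation (1) becomes
$$f(t,\eta):=\nabla\psi_0(\eta)-\nabla\psi_x(-t\eta)=0.\tag{2}$$
Brouwer's theorem, applied to $m\mapsto\nabla\psi_x(-th(m))$ on $\operatorname{conv}(x)$, gives a solution for every $t$. For $t\ge0$ the matrix
$$\partial_\eta f=\nabla^2\psi_0(\eta)+t\nabla^2\psi_x(-t\eta)\tag{3}$$
is positive definite. The solution $\eta(t)$ is then unique, and it is analytic in $(t,x)\in[0,\infty)\times K^n$.

### 2.2 Pairs with the Same Path

Let $\tilde F_0$ satisfy Condition 1, and let $y$ be a finite sample of any size. We say that $(\tilde F_0,y)$ *reproduces the path* of $(F_0,x)$ if $\beta_*(\lambda)$ solves the equation (1) of $(\tilde F_0,y)$ for all $\lambda$ in some open subinterval of $(0,1)$.

Adding a constant vector to both sides of (1) does not change its solutions. Neither does multiplying both sides by a positive integer. The path is therefore reproduced whenever
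$$\tilde F_0=\delta_c*F_0^{*r},\qquad F_y=\delta_c*F_x^{*r},\qquad c\in\mathbb R^d,\quad r\in\{1,2,\dots\},\tag{4}$$
where $*$ denotes convolution.

**Definition 1 (Identifiability).** The pair $(F_0,x)$ is *identifiable* if every pair that reproduces its path has the form (4).

If the $x_i$ are distinct and $r\ge2$, then $F_x^{*r}$ has more than $n$ atoms. So if $n$ is known, only the translation remains.

## 3 Continuation of the Path

Equation (2) also makes sense for $t<0$, which corresponds to exponents outside $[0,1]$. Let $Z_*$ be the connected component of $\{(t,\eta)\in\mathbb R\times D:f(t,\eta)=0\}$ that contains the path. Call $x$ *regular* if $0$ is a regular value of $f$ and $\mu_0$ is not on the boundary of $\operatorname{conv}(x)$. Conditions 1–2 are assumed from now on, and "almost every" refers to Lebesgue measure.

**Lemma 3.1 (Ends).** *Almost every $x$ is regular. For regular $x$, the set $Z_*$ is an analytic curve diffeomorphic to a line, with $t\to+\infty$ at one end and $t\to-\infty$ at the other. At each end, $\eta$ converges to a point of $D$. If $d$ is odd, or if $\mu_0\notin\operatorname{conv}(x)$, then at least one of the two limits is nonzero.*

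The continued path is not observed, but it constrains every competing pair.

**Lemma 3.2 (Persistence).** *Suppose $x$ is regular and $(\tilde F_0,y)$ reproduces the path. Then $\nabla\tilde\psi_0(\eta)=\nabla\psi_y(-t\eta)$ on all of $Z_*$, and both limits of $\eta$ lie in the domain $\tilde D$ of $\tilde\psi_0$.*

## 4 Identifiability Under Infinite Imbalance

By a *Gaussian mixture* we mean a finite mixture of normal distributions whose covariance matrices may be singular. Every empirical distribution is a Gaussian mixture.

**Theorem 4.1.** *Let $F_0$ satisfy Condition 1 and let $n>2d$. For almost every $x\in K^n$, the following statements hold.*

*(a) If $d$ is odd, then $(F_0,x)$ is identifiable.*

*(b) For any $d$, if $\mu_0\notin\operatorname{conv}(x)$, then $(F_0,x)$ is identifiable.*

*(c) For any $d$, if $F_0$ and $\tilde F_0$ are Gaussian mixtures and $(\tilde F_0,y)$ reproduces the path, then (4) holds.*

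No genericity is required of $F_0$ or of the competing pair, and parts (a) and (b) are nonparametric. The next result shows that (a) fails in every even dimension.

**Theorem 4.2.** *Let $d$ be even, let $F_0=N(0,I_d)$, and let $n$ be a multiple of $5^{d/2}$. For every $x$ in a nonempty open subset of $(\mathbb R^d)^n$, there is a non-Gaussian $\tilde F_0$, satisfying Condition 1 and having a positive density, such that $(\tilde F_0,x)$ and $(F_0,x)$ have the same path.*

Since $5^{d/2}>2d$, identifiability holds for all $F_0$, all $n>2d$, and almost all samples if and only if $d$ is odd.

The role of parity has a geometric explanation. Each point $m$ inside $\operatorname{conv}(x)$ is the mean of a tilt $\eta$ of $F_0$ and of a tilt $\theta$ of $F_x$. Along $Z_*$ these two tilts are parallel. To confine $Z_*$, it suffices to enclose the path in a sphere around $\eta=0$ on which they are never parallel. The tangential part of $\theta$ is then a nowhere vanishing vector field on that sphere, and such a field exists only when $d$ is even. Theorem 4.2 constructs an enclosure of this kind.

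## 5 Recovery from Finitely Many Classifiers

### 5.1 One Classifier per Observation

To fix the translation at finite $N$, let $\mathcal T$ be the set of training sets $(X,x)$, of sizes $N>d$ and $n$, in which $X$ has mean zero and every $x_i$ is interior to $\operatorname{conv}(X)$.

**Theorem 5.1.**

*(a) Fix $F_0$ and any $n\ge2$. For almost every choice of $n+1$ exponents, almost every $x\in K^n$ is determined within $K^n$, up to order, by the corresponding vectors $\beta_*(\lambda)$.*

*(b) Let $n>2d$. For almost every choice of $n+N$ exponents, almost every $(X,x)\in\mathcal T$ is determined within $\mathcal T$, up to order within each class, by the corresponding vectors $\beta_N(\lambda)$.*

The two parameter spaces have dimensions $nd$ and $(n+N-1)d$. With two fewer exponents, the constant rank theorem therefore places almost every data set in a continuum of data sets with the same coefficients.

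### 5.2 The Gaussian Case

When $F_0$ is known and Gaussian, there is an explicit condition under which the whole path determines the sample.

**Proposition 5.1.** *Let $F_0=N(\mu_0,\Sigma_0)$. If the limiting logistic scores $\beta_*(0)^\top x_i$ are distinct, then every sample of size $n$ with the same path under $F_0$ is a reordering of $x$.*

Some such condition is needed. Under $N(0,I_2)$, the samples $\{(1,v),(1,-v)\}$ have the same path for all $v$.

### 5.3 A Two-Point Example

Let $F_0=N(0,1)$ and $x=\{\bar x-v,\bar x+v\}$. Equation (1) reads
$$(1-\lambda)\beta=\bar x-v\tanh(\lambda\beta v).$$
Table 1 of [7] reports $\beta_*(0)=0.50$ and $\beta_*(1/2)=0.80$. The first value gives $\bar x=0.50$. The second gives $v\tanh(0.4v)=0.1$, so $v\approx0.50$. This recovers the sample $\{0,1\}$ used there.

Now take two positive exponents $\lambda_1\ne\lambda_2$, with coefficients $\beta_1,\beta_2$, and suppose $\bar x\neq0$. Eliminating $\bar x$ leaves one equation, which fixes the value of
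$$v[\tanh(\lambda_2\beta_2v)-\tanh(\lambda_1\beta_1v)].$$
The coefficients have the same sign, so this function tends to zero both as $v\to0$ and as $v\to\infty$. There is therefore a second solution unless the true $v$ is a critical point. That is a null event, by Step 2 of Appendix C. Hence $n+1$ cannot in general be replaced by $n$ in Theorem 5.1(a).

## 6 Concluding Remarks

Under infinite imbalance, logistic regression retains only the minority mean. The exponential classifiers, taken together, generically retain every minority observation when the majority distribution is known. In odd dimensions they determine the majority distribution as well. Publishing the coefficients from a search over $\lambda$ is thus very different from publishing one classifier.

These are uniqueness results for exact coefficients. The proofs use exponentially small terms, and we claim neither stability under rounding nor an efficient algorithm.

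The distribution $\tilde F_0$ in Theorem 4.2 has exponential tails and is paired with the original sample. We do not know whether a counterexample on an open set can also change the sample, or can have $\tilde D=\mathbb R^d$.

## Appendix A. Proofs for Section 3

For a nonempty index set $I$, let $\eta_I$ denote a vector in $D$, if one exists, such that $\eta_I^\top x_i$ is constant over $i\in I$ and
$$m_I:=\nabla\psi_0(\eta_I)\in\operatorname{conv}(x_i:i\in I).$$
Two such vectors would satisfy $(\eta-\eta')^\top(\nabla\psi_0(\eta)-\nabla\psi_0(\eta'))=0$. By strict convexity, there is at most one.

**Proof of Lemma 3.1.** Translating the sample by $v$ changes $f$ by $-v$, so $f$ is a submersion in $(t,\eta,x)$. By the parametric form of Sard's theorem, $0$ is a regular value for almost every $x$. If $\mu_0$ is on the boundary of $\operatorname{conv}(x)$, it lies in the affine hull of at most $d$ sample points, which is also a null event.

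Fix a regular $x$. On the zero set of $f$, $\eta$ lies in the compact subset $h(\operatorname{conv}(x))$ of $D$. Thus $Z_*$ is a closed, connected, noncompact analytic curve in $\mathbb R^{1+d}$, and hence a line. Its part with $t\ge0$ is the path, which forms one end. At the other end, $t$ must tend to $-\infty$.

Consider an end on which $\varepsilon t\to+\infty$, where $\varepsilon=\pm1$, and let $\eta_\infty$ be a limit point of $\eta$. We have
$$\nabla\psi_0(\eta)=\sum_ip_ix_i,\qquad p_i\propto e^{-tx_i^\top\eta}.$$
Along the corresponding sequence, $p_i\to0$ unless $i$ minimizes $\varepsilon\eta_\infty^\top x_i$. So $\eta_\infty=\eta_I$, with $I$ the set of minimizers. The set of limit points is therefore finite. It is also connected, so $\eta$ converges.

If $\mu_0\notin\operatorname{conv}(x)$, the limits are nonzero because $\nabla\psi_0(0)=\mu_0$.

Suppose instead that $\mu_0$ is interior to $\operatorname{conv}(x)$ and $d$ is odd. The signed maximal minors of the Jacobian of $f$ form a nowhere vanishing tangent field on $Z_*$, whose $t$-component is $\Delta=\det\partial_\eta f$. Since $\Delta>0$ on the path, this field points from the negative end toward the positive end. As $t\to-\infty$ at the negative end, there are points arbitrarily far out on it with $\Delta>0$.

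Assume that $\eta\to0$ on that end. Then $\nabla\psi_x(-t\eta)\to\mu_0$, so $-t\eta$ converges to $\theta_0=(\nabla\psi_x)^{-1}(\mu_0)$. By (3),
$$\Delta\sim t^d\det\nabla^2\psi_x(\theta_0)<0,$$
a contradiction. ∎

**Proof of Lemma 3.2.** Parametrize $Z_*$ analytically. Take a maximal open interval on which $\eta\in\tilde D$ and the equation holds. On this interval, convexity gives
$$\tilde\psi_0(\eta)\le\eta^\top\nabla\tilde\psi_0(\eta)=\eta^\top\nabla\psi_y(-t\eta)\le\|\eta\|\max_j\|y_j\|,$$
which is bounded. By Fatou's lemma, the limits of $\eta$ at the endpoints of the interval lie in the open set $\tilde D$. At a finite endpoint both sides of the equation are then analytic, and the equation extends past it. The interval is therefore the whole line. ∎

## Appendix B. Proofs for Section 4

### B.1 Generic Samples

Let $\mathcal R$ be the ring of analytic functions on $K^n$ generated over $\mathbb Q$ by the coordinates of $x$ and the coordinates of the Taylor coefficients of $\eta(t)$ at $t=0$. This ring is countable. Call a regular sample $x$ *generic* if it has the following two properties.

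- **(G1)** No nonzero element of $\mathcal R$ vanishes at $x$.
- **(G2)** Whenever $\eta_I$ exists and is nonzero, the numbers $\eta_I^\top(x_i-m_I)$, $i\notin I$, are linearly independent over $\mathbb Q$, and any $d$ of the vectors $x_i-m_I$, $i\notin I$, are linearly independent.

Almost every sample is generic. For (G1), a nonzero analytic function on the connected set $K^n$ has a null zero set. For (G2), $\eta_I$ depends only on $(x_i)_{i\in I}$, so we may fix these points and apply Fubini's theorem. Note that (G1) makes the coordinates of $x$ algebraically independent over $\mathbb Q$.

An *exponential polynomial* is a finite sum $A(\eta)=\sum_lP_l(\eta)e^{Q_l(\eta)}$, where $P_l$ and $Q_l$ are complex polynomials. The moment generating function of a Gaussian mixture is an example.

**Lemma B.1 (Transfer).** *Let $x$ and $x^\circ$ be generic, with paths $\eta(t)$ and $\eta^\circ(t)$. There is a field automorphism $\sigma$ of $\mathbb C$ with $\sigma(x)=x^\circ$, and an injective $\sigma$-linear map $A\mapsto A^\sigma$ on exponential polynomials that commutes with differentiation, such that for any $z_j\in\mathbb C^d$,*
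$$\sum_jA_j(\eta(t))e^{-tz_j^\top\eta(t)}\equiv0\quad\Longrightarrow\quad\sum_jA_j^\sigma(\eta^\circ(t))e^{-t\sigma(z_j)^\top\eta^\circ(t)}\equiv0\qquad(t\ge0).$$

**Proof.** By (G1), the map $g(x)\mapsto g(x^\circ)$, $g\in\mathcal R$, defines an isomorphism between two countable subfields of $\mathbb C$. Matching transcendence bases extends it to an automorphism $\sigma$.

Write $A$ with $P_l$ and $Q_l$ in powers of $\eta-\eta(0)$, absorbing constants so that $Q_l$ has no constant term. Define $A^\sigma$ by applying $\sigma$ to the coefficients and replacing $\eta(0)$ with $\eta^\circ(0)$. The Taylor coefficients of $A^\sigma$ at $\eta^\circ(0)$ are the images of those of $A$ at $\eta(0)$. So the map is well defined and has the stated properties.

Each Taylor coefficient at $t=0$ of the first sum is a polynomial over $\mathbb Q$ in the $z_j$ and the Taylor coefficients of $A_j$ and $\eta$. Its image under $\sigma$ is the corresponding coefficient of the second sum. The second sum is analytic on $[0,\infty)$, so it vanishes there. ∎

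### B.2 Identities Near an End

Fix a generic $x$ and an end on which $\varepsilon t\to+\infty$ and $\eta\to\eta_\infty\ne0$. Put $m_\infty=\nabla\psi_0(\eta_\infty)$. Among the indices that minimize $\varepsilon\eta_\infty^\top x_i$, choose a minimal set $I$ whose points have $m_\infty$ in their convex hull. These points are affinely independent and lie in a hyperplane, so $|I|\le d$. The barycentric coordinates of $m_\infty$ are positive, and $\eta_\infty=\eta_I$.

Relabel so that $n\in I$, and put
$$I'=I\setminus\{n\},\qquad J=\{1,\dots,n\}\setminus I,\qquad u_i=x_i-x_n,\qquad a_i=u_i^\top\eta_\infty.$$
By (G2), the numbers $\varepsilon a_i$, $i\in J$, are positive and rationally independent. For $E\in\mathbb R^{n-1}$ define
$$S(E)=1+\sum_{i<n}E_i,\qquad m(E)=x_n+\frac{\sum_{i<n}E_iu_i}{S(E)},\qquad H(E)=h(m(E)).$$
Equation (2) then says that
$$\eta=H(E),\qquad E_i=e^{-tu_i^\top\eta}\quad(i<n).$$
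Along the end, $E_J$ tends to zero exponentially fast, and $E_{I'}$ tends to a vector of ratios of barycentric coordinates. Call the limit $E^\infty$.

With $s=1/t$, the equations indexed by $I'$ are
$$u_i^\top H(E)+s\log E_i=0,\qquad i\in I'.\tag{5}$$
At $(0,E^\infty)$, the vectors $\partial m/\partial E_i=(x_i-m_\infty)/S$, $i\in I'$, form a basis of the span of the $u_i$, $i\in I'$. Since $\nabla h$ is positive definite, the Jacobian of (5) in $E_{I'}$ is nonsingular. Hence, locally, (5) determines $E_{I'}$ as an analytic function of $(s,E_J)$.

Substitute $E_J=sW$. Then $E$ is analytic in $(s,W)$ near the origin and equals $E^\infty$ when $s=0$. It follows that $t(H(E)-\eta_\infty)$ is also analytic in $(s,W)$.

Let $\mathcal M$ be the set of $(t,E)$ obtained from $(s,W)$ in a sufficiently small ball, with $s\ne0$. On $\mathcal M$ the equations indexed by $J$ have been dropped. The far part of the end lies in $\mathcal M$, and along it
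$$W_i=te^{-a_it}(C_i+o(1)),\qquad C_i>0,\quad i\in J.\tag{6}$$

**Lemma B.2 (Free weights).** *Let $A_j(s,E)$ be finitely many complex-valued functions, analytic near $(0,E^\infty)$. Let $z_j\in\mathbb C^d$ be such that any two of the numbers $z_j^\top\eta_\infty$ are either equal or incongruent modulo $\Gamma=\sum_{i\in J}\mathbb Za_i$. If*
$$\sum_jA_j(1/t,E)e^{-tz_j^\top H(E)}$$
*vanishes far out on the end, then it vanishes on $\mathcal M$.*

**Proof.** Group the terms by the value $b$ of $z_j^\top\eta_\infty$. On $\mathcal M$ the sum becomes $\sum_be^{-bt}g_b(s,W)$, where
$$g_b(s,W)=\sum_{k\in\mathbb N^J}g_{b,k}(s)W^k$$
is analytic at the origin. Suppose some $g_{b,k}$ is nonzero.

The numbers $b+k\cdot a$ are distinct, and only finitely many of the levels $\varepsilon\operatorname{Re}(b+k\cdot a)$ lie below any given bound. Let $\rho$ be the least level with $g_{b,k}\ne0$. By (6) and Taylor's theorem in $W$, the terms of higher level contribute $O(e^{-(\rho+\delta)|t|})$ along the end, for some $\delta>0$. Each nonzero term of level $\rho$ has the form
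$$e^{-\rho|t|}\,e^{-it\operatorname{Im}b}\,t^{l}(\gamma+o(1)),\qquad\gamma\ne0,\quad l\in\mathbb Z,$$
and these terms have distinct frequencies $\operatorname{Im}b$.

Divide by $e^{-\rho|t|}t^l$ for the largest $l$ that occurs. Since $\varepsilon t$ takes all large values on the end, we obtain a nonzero trigonometric polynomial that tends to zero. This is impossible, because its mean square is positive. ∎

Let $\Lambda=\sum_{i<n}\mathbb Zu_i$, and write $k\cdot u=\sum_ik_iu_i$. By (G1), the map $k\mapsto k\cdot u$ is injective on $\mathbb Z^{n-1}$.

**Lemma B.3 (Splitting).** *Let $n>2d$, let $A_j(\eta)$ be analytic near $\eta_\infty$, and suppose $\sum_jA_j(\eta)e^{-tz_j^\top\eta}=0$ far out on the end. There is a nonempty open set of positive vectors $E$, on which $H$ is a submersion, such that for every coset $z+\Lambda$,*
$$\sum_{j:\ z_j=z+k_j\cdot u}A_j(H(E))E^{k_j}=0.$$

**Proof.** The conclusion does not depend on the representative $z$. For each coset $C$ that occurs, choose a representative $z_C$ so that the numbers $z_C^\top\eta_\infty$ are pairwise equal or incongruent modulo $\Gamma$. This can be arranged by adding integer combinations of the $u_i$, $i\in J$. After multiplication by a monomial $E^{k_0}$, the identity reads
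$$\sum_CP_C(\eta,E)e^{-tz_C^\top\eta}=0,\qquad\eta=H(E),\tag{7}$$
where $P_C=\sum_{z_j\in C}A_j(\eta)E^{k_j+k_0}$ is a polynomial in $E$. By Lemma B.2, (7) holds on $\mathcal M$.

Fix a point $(t_0,\eta_0,E^0)$ far out on the end. Since $|J|\ge n-d>d$, we may choose $J_1\subset J$ of size $d$. Put $J_2=J\setminus J_1$. For $\eta$ near $\eta_0$ and $m=\nabla\psi_0(\eta)$, the condition $H(E)=\eta$ is the affine system
$$(x_n-m)+\sum_{i<n}E_i(x_i-m)=0.$$
By (G2), this system expresses $E_{J_1}$ as an affine function of $(E_{I'},E_{J_2})$, and $H$ is a submersion near $E^0$.

Hold $\eta$ fixed, set $E_i=e^{-tu_i^\top\eta}$ for $i\in I'$, and let $(t,E_{J_2})$ vary freely near $(t_0,E^0_{J_2})$. The resulting points lie in $\mathcal M$. After eliminating $E_{J_1}$, (7) becomes a linear relation among the functions
$$e^{-t(z_C+k\cdot u)^\top\eta}\,E_{J_2}^{\,l},\qquad k\in\mathbb N^{I'},\quad l\in\mathbb N^{J_2}.$$
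The vectors $z_C+k\cdot u$ are distinct. So for $\eta$ outside finitely many hyperplanes, the functions that occur are linearly independent. For such $\eta$, each $P_C(\eta,\cdot)$ vanishes on the solution set of the affine system. Thus $P_C(H(E),E)=0$ on a dense subset of a neighborhood of $E^0$, and by continuity on the whole neighborhood. ∎

We will use one kind of sample repeatedly. Call $x$ *exposed* if $h(x_n)^\top u_i>0$ for all $i<n$. Exposed samples form a nonempty open subset of $K^n$, so generic exposed samples exist. At the positive end of such a sample,
$$\eta_\infty^\top(x_n-m_\infty)\ge0\qquad\text{and}\qquad h(x_n)^\top(m_\infty-x_n)\ge0.$$
Adding these inequalities and using strict convexity gives $\eta_\infty=h(x_n)\neq0$. Hence $I=\{n\}$, the set $\mathcal M$ is open, and $\eta(t)-\eta_\infty=H(E)-H(0)$ is exponentially small.

### B.3 A Rigidity Result

**Proposition B.1.** *In the setting of Section B.2, let $n>2d$. Let $M\not\equiv0$ be a complex-valued function analytic near $\eta_\infty$, and let $y$ be a finite sample in $\mathbb C^d$. Suppose that, far out on the end,*
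$$\sum_j[\nabla M(\eta)-y_jM(\eta)]e^{-ty_j^\top\eta}=0.\tag{8}$$
*Then $F_y=\delta_c*F_x^{*r}$ for some $c\in\mathbb C^d$ and integer $r\ge0$. Moreover, $\nabla M/M=c+r\nabla\psi_0$ on a nonempty open set.*

**Proof.** Fix a coset of $\Lambda$ that contains points of $y$. Write these points as $z+k_j\cdot u$, choosing $z$ so that $P(E)=\sum_jE^{k_j}$ is a polynomial divisible by no $E_i$. Its coefficients are integers. Define the vector-valued operator $\mathcal D=\sum_iu_iE_i\,\partial/\partial E_i$. Lemma B.3 gives, on a nonempty open set,
$$\frac{\nabla M}{M}\bigl(h(m(E))\bigr)=z+R(E),\qquad R=\frac{\mathcal DP}{P}.\tag{9}$$
We show that $P$ is a constant multiple of a power of $S$. Suppose $Q$ is an irreducible factor of $P$ over $\mathbb C$ that is not proportional to $S$. We may take its coefficients to be algebraic.

First, $R$ has a pole along $Q=0$. Otherwise $Q$ divides each coordinate of $\mathcal DQ$, and comparing degrees gives $\mathcal DQ=bQ$ for a constant vector $b$. Then $k\cdot u=b$ for every monomial $E^k$ of $Q$. So $Q$ is a monomial, which we have excluded.

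Next, use the projective coordinates $p_i=E_i/S$, $i<n$. In these coordinates $m=x_n+Up$, where $U$ is the $d\times(n-1)$ matrix with columns $u_i$. The hypersurface $Q=0$ is the zero set of a nonconstant irreducible polynomial $\tilde Q(p)$ with algebraic coefficients. This polynomial divides the reduced denominator of a coordinate of $R$.

By (9), the rational function $R$ is constant in every direction $v\in\ker U$. If a rational function does not involve some variable, then neither does any factor of its reduced denominator. Hence $\partial_v\tilde Q=0$ for all $v\in\ker U$.

The condition $\partial_v\tilde Q=0$ is a nontrivial linear system in $v$ with algebraic coefficients. Some nonzero algebraic row vector $\gamma$ therefore annihilates $\ker U$, and so lies in the row space of $U$. But $n-1\ge d+1$, so some minor of order $d+1$ of $\binom{\gamma}{U}$ is a nonzero polynomial, with algebraic coefficients, in the entries of $U$. By (G1) this minor cannot vanish, a contradiction.

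Thus $P$ is proportional to $S^r$ for some $r\ge0$, and $R=r(m-x_n)$. Now (9) reads $\nabla M/M=c+r\nabla\psi_0$ on an open set, with $c=z-rx_n$. This identity determines $r$ and $z$ from $M$, so only one coset occurs. Finally, $P\propto S^r$ says that $F_y=\delta_c*F_x^{*r}$. ∎

### B.4 Proof of Theorem 4.1

Let $x$ be generic, and let $(\tilde F_0,y)$ reproduce its path. By Lemma 3.2, (8) holds on $Z_*$ with $M=\tilde M_0$.

For (a) and (b), Lemma 3.1 supplies an end with $\eta_\infty\ne0$, and Lemma 3.2 shows that $\tilde M_0$ is analytic near $\eta_\infty$. Proposition B.1 gives $F_y=\delta_c*F_x^{*r}$, so $c$ is real. It also gives $\nabla\tilde\psi_0=c+r\nabla\psi_0$ on an open set. This identity extends to the convex open set $D\cap\tilde D$, which contains the origin. Hence $\tilde F_0=\delta_c*F_0^{*r}$, and $r\ge1$ because $\tilde F_0$ is not a point mass.

For (c), take a generic exposed sample $x^\circ$. By Lemma B.1, (8) holds along its path with $M=\tilde M_0^\sigma\not\equiv0$ and with the sample $\sigma(y)$. Apply Proposition B.1 and then $\sigma^{-1}$. This gives $F_y=\delta_c*F_x^{*r}$, and again $c$ is real.

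It follows that $\nabla\tilde\psi_0=c+r\nabla\psi_0$ along the path of $x$. So for some constant $\gamma$, the exponential polynomial
$$A(\eta)=\tilde M_0(\eta)-\gamma e^{c^\top\eta}M_0(\eta)^r$$
vanishes along that path. By Lemma B.1, $A^\sigma$ vanishes along the path of $x^\circ$. Lemma B.3, applied to this single term, shows that $A^\sigma$ vanishes on an open set. Therefore $A\equiv0$. Setting $\eta=0$ gives $\gamma=1$, and (4) follows. ∎

### B.5 Proof of Theorem 4.2

We construct a sample for which the set of parallel tilts has a bounded piece inside a complex tube. We then perturb $M_0$ by a Laplace transform that vanishes to second order on the real points of this piece.

**Step 1: A planar sample.** Let $\zeta_1,\dots,\zeta_5$ be the roots of $\zeta^5-\tau\zeta-1$, with $\tau>0$ small. Their first three power sums vanish. The roots are $\omega+\tau\omega^2/5+O(\tau^2)$ with $\omega^5=1$, so the real number $\sum_j\zeta_j|\zeta_j|^2$ equals $\tau+O(\tau^2)$. Viewed as points of $\mathbb R^2$ and rescaled, they have cumulant generating function
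$$\tfrac12\theta^\top\theta+\kappa\,\theta_1\theta^\top\theta+O(\|\theta\|^4),\qquad\kappa>0.$$
Apply to these points the affine map
$$(\xi_1,\xi_2)\mapsto(\xi_1,\xi_2)+\tfrac34\epsilon\kappa(\xi_2,\xi_1)-\epsilon^2\kappa(1,0),$$
and let $\psi$ be the new cumulant generating function. As $\epsilon\downarrow0$, uniformly on compact subsets of $\mathbb C^2$,
$$w:=\epsilon^{-1}\nabla\psi(\epsilon z)=z+\epsilon\kappa\nabla\phi(z)+O(\epsilon^2),\qquad\phi(z)=z_1(z^\top z-1)+\tfrac32z_1z_2.$$
On any fixed polydisc this map has a holomorphic inverse $z(w)$ for small $\epsilon$. Moreover, uniformly,
$$\frac{z_1w_2-z_2w_1}{\epsilon\kappa}\longrightarrow q(w)=w_1^2(\tfrac32-w_2)-w_2(w_2+2)(w_2-\tfrac12).\tag{10}$$

Put $w^*=(0,-1)$. We need two facts about $q$.

(i) It has no real zero with $1<\|w-w^*\|<\frac32$. Indeed, a real zero with $w_2<\frac12$ satisfies
$$w_1^2=\bigl(1-(w_2+1)^2\bigr)\frac{1/2-w_2}{3/2-w_2},$$
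so that $\|w-w^*\|\le1$.

(ii) Its complex zeros with $\|\operatorname{Re}w-w^*\|_\infty\le2$ satisfy $\|w\|_\infty<R_0$, for some $R_0>3$. Indeed, $|\frac32-w_2|\ge\frac12$ on this set, so $w_1$ is bounded when $w_2$ is. If $w_2\to\infty$ with bounded real part, then $w_1=\pm iw_2(1+o(1))$, and $\operatorname{Re}w_1$ is unbounded.

**Step 2: An open set of samples.** Take the Cartesian product of $d/2$ copies of the planar sample, and repeat its points equally often to reach size $n$. The map $z\mapsto w=\epsilon^{-1}\nabla\psi_x(\epsilon z)$ acts separately on the planar blocks $w^{(b)}$. Now let $w^*$ denote $(0,-1,\dots,0,-1)$. Choose $L\ge2$ with $(d/2)\,1.1^L<1.4^L$, and define
$$\Omega=\Bigl\{w\in\mathbb R^d:\sum_b\|(w-w^*)^{(b)}\|^L<1.4^L\Bigr\},\qquad\mathcal U=\{w\in\mathbb C^d:\|\operatorname{Re}w-w^*\|_\infty<2\},$$
$$\mathcal V=\{w\in\mathbb C^d:\|w\|_\infty\le2R_0,\ z(w)\wedge w=0\}.$$
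The set $\Omega$ is strictly convex and contains $0$. At each point of $\partial\Omega$, some block of $w-w^*$ has norm in $[1.1,1.4]$.

Fix $\epsilon$ small. By (10), (i), and (ii), the wedge product $z(w)\wedge w$ has no zero on the compact set
$$\partial\Omega\ \cup\ \bigl(\overline{\mathcal U}\cap\{R_0\le\|w\|_\infty\le2R_0\}\bigr).\tag{11}$$
In addition, $\bar x/\epsilon\in\Omega$, and $z\mapsto w$ is $C^1$-close to the identity on $\|z\|_\infty\le4R_0$. All these properties persist under small perturbations of the sample. Fix any $x$ in the resulting open set.

**Step 3: A function vanishing on $\mathcal V$.** Define proper open subsets of the Riemann sphere by
$$Y_l=\{|\operatorname{Re}w_l-w^*_l|<2\}\cup\{|w_l|>2R_0\}\cup\{\infty\},\qquad l=1,\dots,d.$$
Their product $Y$ is a Stein manifold. Since $\mathcal V$ avoids (11), the closure of $\mathcal V\cap\mathcal U$ lies in $\{\|w\|_\infty<R_0\}$, where $Y$ coincides with $\mathcal U$. So $\mathcal V\cap\mathcal U$ is a closed analytic subset of $Y$.

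By Cartan's Theorem A, a closed analytic subset of a Stein manifold is the common zero set of the global holomorphic functions that vanish on it ([9], Chapter VIII). By compactness, finitely many such functions $g_j$ have no common zero on $\partial\Omega$. Put
$$g(w)=\sum_jg_j(w)\overline{g_j(\bar w)}.$$
This function is holomorphic on $Y$ and positive on $\partial\Omega$. It vanishes, together with its gradient, at the real points of $\mathcal V\cap\mathcal U$. It is bounded on the tube $\|\operatorname{Re}w-w^*\|_\infty\le1.75$, because that tube has compact closure in $Y$.

**Step 4: The density.** Let $\chi(\xi)=\sup_{w\in\Omega}w^\top\xi$. The function $g(w)e^{w^\top w}$ has Gaussian decay in the imaginary directions of the last tube. By Fourier inversion and shifting the contour, it is the Laplace transform $\int e^{w^\top\xi}\varrho(\xi)\,d\xi$ of a continuous real function $\varrho$ with
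$$|\varrho(\xi)|\le Ce^{-\chi(\xi)-\delta\|\xi\|},\qquad\delta>0.$$

Let $\nu=e^{-\chi}$. Its Laplace transform $\hat\nu$ is finite on $\Omega$. It is infinite elsewhere, because for $w\notin\Omega$ the Lipschitz function $w^\top\xi-\chi(\xi)$ is nonnegative on a ray. We have
$$\frac{(\varrho*\nu)(\xi)}{\nu(\xi)}=\int\varrho(\zeta)e^{\chi(\xi)-\chi(\xi-\zeta)}\,d\zeta,\qquad\chi(\xi)-\chi(\xi-\zeta)\le\chi(\zeta).$$
Strict convexity of $\Omega$ makes $\chi$ continuously differentiable away from $0$, with gradient in $\partial\Omega$. Suppose $\|\xi\|\to\infty$ and $\xi/\|\xi\|\to\omega$. By dominated convergence, the ratio tends to $g(w)e^{w^\top w}>0$, evaluated at $w=\nabla\chi(\omega)$. Thus, outside a compact set, $\varrho*\nu$ lies between two positive multiples of $\nu$.

Let $\varphi$ be the standard normal density. For small $\gamma>0$, the function
$$\varphi(\xi)+\gamma\epsilon^d(\varrho*\nu)(\epsilon\xi)$$
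is therefore positive. Its Laplace transform is finite exactly on the bounded open set $\epsilon\Omega$, where it equals
$$\tilde M_0(\eta)=M_0(\eta)+\gamma\,g(w)e^{w^\top w}\hat\nu(w),\qquad w=\eta/\epsilon.$$
Since $0\in\mathcal V\cap\mathcal U$, we have $\tilde M_0(0)=1$. So this is the density of a non-Gaussian distribution $\tilde F_0$ satisfying Condition 1.

Finally, $\eta(0)=\bar x$, so $w=\eta(t)/\epsilon$ lies in $\Omega$ for small $t\ge0$. By (2), $z(w)=-tw$, so $w\in\mathcal V\cap\mathcal U$. Hence $\nabla\tilde\psi_0(\eta(t))=\nabla\psi_0(\eta(t))$. The two paths agree for small $t$, and by analyticity they agree for all $t\ge0$. ∎

## Appendix C. Proofs for Section 5

Suppose two samples $x$ and $y$ of size $n$ have the same path under $F_0$. Put $\theta(t)=-t\eta(t)$. Then $\nabla\psi_x=\nabla\psi_y$ along $\theta$, and integrating from $\theta(0)=0$ gives $\psi_x=\psi_y$ along $\theta$. Therefore
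$$\sum_i(1,x_i)e^{x_i^\top\theta(t)}=\sum_j(1,y_j)e^{y_j^\top\theta(t)},\qquad t\ge0.\tag{12}$$

**Proof of Theorem 5.1.** Write $k=n$ in part (a) and $k=n+N-1$ in part (b), so that the parameter space has dimension $kd$.

*Step 1: The whole path determines almost every data set.* In (b), apply Theorem 4.1(c) with $F_0=F_X$. The sample size forces $r=1$, and centering forces $c=0$.

In (a), let $x$ be generic. By Lemma B.1, it suffices to show that (12) makes $y$ a reordering of $x$ when $x$ is generic and exposed and $y$ is complex. In that case
$$e^{z^\top\theta(t)}=e^{-tz^\top\eta_\infty}(1+o(1))$$
for every $z$, and the numbers $x_i^\top\eta_\infty$ are distinct.

Cancel common points in (12), and suppose some points remain. Among their values of $z^\top\eta_\infty$, take a value $b$ with least real part. A nonzero trigonometric polynomial cannot tend to zero. So the sum of $(1,x_i)$ over the remaining $x_i$ with value $b$ equals the corresponding sum of $(1,y_j)$. The first sum has at most one term, and the two sums are not both empty. Each therefore has exactly one term, and the two points are equal. This contradicts the cancellation.

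*Step 2: With $k$ exponents, the Jacobian is almost everywhere nonsingular.* Let
$$\mathcal P=\Bigl\{p\in\mathbb R^n:\sum_ip_i=1,\ m=\sum_ip_ix_i\in K\Bigr\}.$$
This is a convex set in which negative weights are allowed. Perturb each $x_i$ by $v_i$ and, in (b), each $X_j$ by $V_j$, with $\sum_jV_j=0$. To first order, $f$ changes by $L_0V-L_1v$, where
$$L_1(t,p)v=\sum_ip_i\bigl[v_i-t(x_i-m)\eta^\top v_i\bigr],\qquad L_0(\eta)V=\sum_jq_j\bigl[V_j+(X_j-m)\eta^\top V_j\bigr].$$
Here $\eta=h(m)$, the probabilities $q_j$ are proportional to $e^{X_j^\top\eta}$, and $p$ is the vector of tilted minority weights on the path. In (a) the term $L_0V$ is absent. Since (3) is invertible, we need the determinant formed from $k$ such block rows to be nonzero.

Take $x$ generic and exposed, so that $\mathcal M$ is open. By Lemma B.2, a function that is polynomial in $t$, analytic in $p\in\mathcal P$, and zero along the path is identically zero. Apply this to the determinant, one block row at a time. It then suffices to find any $k$ points $(t,p)\in\mathbb R\times\mathcal P$ at which the determinant is nonzero. Analyticity in the exponents and in $x\in K^n$ gives the claim.

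In (a), take $p$ to be each of the $n$ coordinate vectors. The matrix is then the identity.

In (b), we first check that the square matrix with block rows $L_0(0),L_0(\eta_1),\dots,L_0(\eta_{N-1})$ is nonsingular for almost every $X$ and $\eta_1,\dots,\eta_{N-1}$. Its determinant is analytic and invariant under translation of $X$, so one example suffices.

- For $d\ge2$, take distinct $X_j$ on the unit sphere and $\eta_l=TX_l$. As $T\to\infty$, $L_0(\eta_l)V\to V_l$, while $L_0(0)V$ is the mean of $V$.
- For $d=1$, $L_0(\eta)V$ is the derivative of $\eta\sum_jq_jV_j$. If the $X_j$ are distinct, this vanishes identically only for $V=0$. So $L_0(0)$ extends to a basis of functionals of the form $L_0(\eta)$.

Fix such an $X$. For the first $n-d$ block rows, choose vectors $p\in\mathcal P$ that form a basis of $\{p:\sum_ip_ix_i=0\}$. At these points $m=\eta=0$, so the rows impose $\sum_ip_iv_i=0$. Hence $v_i=Ax_i$ for some $d\times d$ matrix $A$. For positive $p$ we then have
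$$L_1(t,p)v=Am-t\,C(p)A^\top\eta,$$
where $C(p)$ is the nonsingular covariance matrix of $x$ under $p$.

Choose $N-1$ positive vectors $p$ whose tilts $\eta_l$ make the preceding square matrix nonsingular, with $\eta_1,\dots,\eta_d$ linearly independent. Use the first $d$ of them with two values of $t$, and the others with one. This gives $(n-d)+(N-1)+d=k$ block rows. The repeated vectors force $A^\top\eta_l=0$ for $l\le d$, so $A=0$. Then $L_0(\eta_l)V=0$ for every $l$, and $L_0(0)V=0$, so $V=0$.

*Step 3: One more exponent suffices.* Fix $k$ exponents for which the Jacobian is nonsingular at almost every data set. The critical values form a null set by Sard's theorem. Their preimage is also null, since the map is a local diffeomorphism almost everywhere. So almost every data set shares its $k$ coefficient vectors with only countably many others.

By Step 1 and analyticity in $\lambda$, each of these is either a reordering or agrees with the true data set at only countably many exponents. Almost every additional exponent therefore excludes all but the reorderings. The exceptional sets are projections of locally closed sets, hence measurable, and Fubini's theorem completes the proof. ∎

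**Proof of Proposition 5.1.** We use the following theorem of Ax [1]. If power series $f_1,\dots,f_k\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

Let $f_1,\dots,f_k$ be a $\mathbb Z$-basis of the additive group generated by the functions $x_i^\top\theta(t)$ and $y_j^\top\theta(t)$. For Gaussian $F_0$, equation (2) gives
$$\theta=-t\,\Sigma_0^{-1}\bigl(\nabla\psi_x(\theta)-\mu_0\bigr).$$
So every $f_l$ lies in $\mathbb C(t,e^{f_1},\dots,e^{f_k})$. Ax's theorem then forces $t,e^{f_1},\dots,e^{f_k}$ to be algebraically independent.

The exponentials in (12) are Laurent monomials in the $e^{f_l}$, so distinct ones are linearly independent. The $n$ exponentials on the left are distinct, because $\theta'(0)=-\beta_*(0)$. By the first coordinate of (12), each of them occurs exactly once on the right. By the remaining coordinates, the corresponding points are equal. ∎
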